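\documentclass[11pt,twoside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,mathtools}
\usepackage[round,comma]{natbib}
\usepackage[colorlinks,urlcolor=red,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\crL}{\mathscr L}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\mathbf y}
\newcommand{\mm}{\mathbf m}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
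\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\step}[2]{\par\medskip\textit{Step #1: #2.}}

\title[Equilibrium in the mean-field game of defaults]{Equilibrium in the mean-field game of defaults: a short proof by surplus maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Grbac, Pavarana, Schmidt and Tankov on a multi-sector economy with carbon pricing and defaultable firms: a linear programming Nash equilibrium exists, and its price system is unique. As in their work, production has constant returns to scale, and either the economy is viable or external supply grows fast enough. In the viable case we keep their lower growth bound on profits and make explicit an integrability condition on the carbon price, which their proof uses and which cannot be omitted.

The proof maximizes total surplus over population measure flows and then finds the price at each date in finite dimension. It uses no minimax or fixed-point theorem and no topology on price paths. It also removes the upper growth bound on profits, allows drifts of linear growth, and shows that equilibrium prices are bounded away from zero.
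\end{abstract}

\maketitle

\section{Introduction}

A carbon price affects more firms than those that pay it. When emitters default, their product becomes scarcer, its price rises, and their customers come closer to default in turn. To measure this effect, one needs a model in which prices and defaults are determined together, and one needs to know that the model predicts a single price path.

\citet{GPST} propose such a model. Each of $N$ sectors contains a continuum of firms, which buy goods from the other sectors, pay for labor and emissions, and choose when to leave the market. Their main result, Theorem~4.13, states that this mean-field game (MFG) has a linear programming Nash equilibrium with positive prices in $L^q$, and that the prices are unique. Apart from regularity and moment conditions, it assumes constant returns to scale, strictly decreasing demand, power growth bounds on the convex conjugate of the labor cost, and either a viability condition or a rapidly growing external supply.

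Their proof constructs a saddle point of a Lagrangian on the product of an $L^q$ space and a space of measures. It establishes semi-continuity in each variable, applies a minimax theorem, and finds an optimal price path by coercivity and weak compactness in $L^q$. A perturbation argument then shows that the prices are positive, and a further lemma turns the saddle point into an equilibrium. We know of no other proof.

In this paper, we treat prices one date at a time. The surplus generated by a given population of firms is the infimum of a convex function of $N$ prices, and a price vector clears the markets exactly when it attains this infimum. We let a planner choose the defaults so as to maximize discounted surplus. The obstacle is that the planner may empty a sector, in which case no clearing price need exist. One observation deals with it: \emph{if a population has no clearing price, then adding firms to every sector raises the surplus at an infinite rate.} At the planner's optimum this can happen only on a null set of dates. At all other dates the rate is the profit of the added firms, so the planner's first-order condition says that firms default optimally. The same first-order condition puts the prices in $L^q$.

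Apart from textbook results, everything is proved here, including the compactness of the set of admissible measures. The upper growth bound on the conjugate labor cost turns out to be unnecessary, and the drift of the state process may grow linearly, as it does for the Cox--Ingersoll--Ross (CIR) process. Two points in the original statement need interpretation. First, a homogeneous production function cannot be strictly concave, so we assume only the consequence of strict concavity that the original proof uses (Remark~\ref{rem:strict}). Second, that proof takes the carbon price to be in $L^q$. We need this only in the viable case, where the conclusion can fail without it (Example~\ref{ex:carbon}).

\subsection{Structure of the paper}

Section~\ref{sec:firm} describes the individual firm. Section~\ref{sec:static} studies market clearing at a fixed date and computes the marginal surplus. Section~\ref{sec:dynamic} introduces defaults, proves the theorem, and compares its hypotheses with the original ones. Section~\ref{sec:conclusion} contains closing comments. Two routine proofs are given in the appendices.

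\subsection{Related literature}

The idea of obtaining a dynamic competitive equilibrium by maximizing surplus goes back to \citet{LucasPrescott}, and \citet{Jovanovic} applies it to an industry with entry and exit. In MFG theory it appears as the variational formulation of potential games \citep{LasryLions}.

The linear programming approach to MFGs of optimal stopping is due to \citet{BDT} and is developed in \citet{DLT21,DLT23}. The first of these papers identifies the equilibria of a class of potential games with bounded rewards as the maximizers of a concave functional. \citet{PossamaiTalbi} also obtain equilibria of potential stopping games as maximizers, and \citet{LiuPfeiffer} derive the corresponding first-order condition for mean-field optimization problems whose objective has a Lipschitz gradient. We follow the same principle, in a setting where the derivative of the potential may be infinite.

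\citet{ADT} study entry and exit in an electricity market, where a price cap ensures that every population has a price. They prove existence by a fixed-point theorem and uniqueness of prices by the monotonicity argument of \citet{LasryLions}. We use the same uniqueness argument, and also their test function for bounding the mass of surviving firms.

From \citet{GPST} we take the model, the surplus function, and the choice of the sector with the highest relative price in the coercivity estimate. Our planner's problem corresponds to the max--min side of their minimax identity, which they also interpret in this way. The differentiation in Proposition~\ref{prop:marginal} is an envelope argument in the style of \citet{Danskin}; a similar comparison occurs in the proof of the saddle point theorem in \citet[Ch.~VI]{EkelandTemam}. Our contribution is to carry it out at each date separately, where it also produces the clearing price.

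\section{Profit maximization of a firm facing a carbon price}\label{sec:firm}

In this section, we describe the production decision of a firm in sector $i\in\{1,\dots,N\}$. A \emph{plan} $\xi=(\bv,E,L)\in\R^{N+2}_{\ge0}$ specifies the goods $\bv\in\R^N_{\ge0}$ bought from the $N$ sectors, the emissions $E$ and the labor $L$. At prices $\bP\in\R^N_{>0}$, carbon price $P_E>0$ and individual labor cost $x\ge0$, it earns
\[
\Pi_i(\xi;\bP,P_E,x)\coloneqq P_iF_i(\xi)-\bP\cdot\bv-P_EE-W_i(L)-xL .
\]

\begin{assumption}[Production and labor cost functions]\label{ass:tech}
For each $i$:
\begin{itemize}
\item[(a)] $F_i\colon\R^{N+2}_{\ge0}\to\R_{\ge0}$ is nondecreasing in each argument, upper semi-continuous, concave and homogeneous of degree one, and $F_i(\bv,E,L)\le c_iL$ for a constant $c_i$.
\item[(b)] $W_i\colon\R_{\ge0}\to\R_{\ge0}$ is increasing and strictly convex, and $W_i(L)/L\to\infty$ as $L\to\infty$.
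\item[(c)] At all positive prices, the function $\pi_i(\bv,E)\coloneqq P_iF_i(\bv,E,1)-\bP\cdot\bv-P_EE$ has at most one maximizer.
\end{itemize}
\end{assumption}

We normalize $W_i(0)=0$, since a fixed cost can be included in the coupon $\kappa_i$ of Section~\ref{sec:dynamic}. The conjugate $W_i^*(y)\coloneqq\sup_{L\ge0}\{yL-W_i(L)\}$ is then nonnegative and nondecreasing.

\begin{remark}[On strict concavity]\label{rem:strict}
In place of (c), \citet{GPST} ask that $F_i$ be strictly concave. As $F_i$ is linear along rays, this has to be understood at a fixed level of labor. It then implies (c), which is the property used in their proof.
\end{remark}

The following standard facts are proved in Appendix~\ref{app:firm}. We write $\mathbf e_i$ for the $i$-th unit vector of $\R^N$.

\begin{proposition}\label{prop:firm}
Under Assumption~\ref{ass:tech}, for each $(\bP,P_E,x)\in\R^{N+1}_{>0}\times\R_{\ge0}$ there is a unique optimal plan $\xi_i=(\bv_i,E_i,L_i)$. The maximal profit $\overline\Pi_i\ge0$ and the net output $\by_i\coloneqq F_i(\xi_i)\mathbf e_i-\bv_i$ are continuous in $(\bP,P_E,x)$. Moreover, there is a nondecreasing function $\Lambda\colon\R_{>0}\to\R_{\ge0}$ such that
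\begin{equation}\label{eq:firm}
F_i(\xi_i)\le\Lambda(P_i),\qquad \overline\Pi_i+\bP\cdot\bv_i\le P_i\Lambda(P_i).
\end{equation}
\end{proposition}

\section{Price formation and surplus in the static setting}\label{sec:static}

In this section, we take the population of active firms as given and look for prices that clear the markets at a date $t\in[0,T]$. We then differentiate the surplus with respect to the population. The carbon price is a measurable function $P_E\colon[0,T]\to\R_{>0}$, and $D_i(t,P)$ denotes external demand for good $i$ less external supply.

\begin{assumption}[Net demand functions]\label{ass:demand}
Each $D_i\colon[0,T]\times\R_{>0}\to\R$ is measurable in $t$, is continuous and strictly decreasing in $P$, and satisfies
\[
\lim_{P\to0}\,\inf_t D_i(t,P)=\infty,\qquad \lim_{P\to\infty}\,\sup_t D_i(t,P)\le0 .
\]
\end{assumption}

\begin{assumption}[Viability or external supply]\label{ass:growth}
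We fix $q>1$ and assume one of the following.
\begin{enumerate}
\item There are prices $\overline\bP\in\R^N_{>0}$ and plans $\overline\xi_i=(\overline\bv_i,\overline E_i,\overline L_i)$ with $\overline P_iF_i(\overline\xi_i)>\overline\bP\cdot\overline\bv_i$ for all $i$. In addition, $\liminf_{y\to\infty}W_i^*(y)/y^q>0$ for all $i$, and $P_E\in L^q([0,T])$.
\item For all $i$, $\limsup_{P\to\infty}\sup_tD_i(t,P)/P^{q-1}<0$.
\end{enumerate}
\end{assumption}

A \emph{population} is a vector $\nu=(\nu^1,\dots,\nu^N)$ of measures on $\R_{\ge0}$, each of mass at most one, describing the labor costs of the active firms. We call it \emph{$\delta$-full} if $\nu^i([0,1/\delta])\ge\delta$ for all $i$. We call it \emph{full} if this holds for some $\delta>0$, that is, if no sector is empty. Its aggregate profit and excess supply are
\begin{align*}
A_t(\bP,\nu)&\coloneqq\sum_{i=1}^N\int\overline\Pi_i(\bP,P_E(t),x)\,\nu^i(dx),\\
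\bZ_t(\bP,\nu)&\coloneqq\sum_{i=1}^N\int\by_i(\bP,P_E(t),x)\,\nu^i(dx)-\sum_{i=1}^ND_i(t,P_i)\,\mathbf e_i .
\end{align*}

\begin{definition}[Clearing price]
A vector $\bP\in\R^N_{>0}$ is a clearing price for $\nu$ at date $t$ if $\bZ_t(\bP,\nu)=0$. Equivalently, the optimal plans satisfy
\begin{equation}\label{eq:clearing}
\int F_i(\xi_i)\,d\nu^i=D_i(t,P_i)+\sum_{j=1}^N\int v_{ji}\,d\nu^j,\qquad i=1,\dots,N,
\end{equation}
where $v_{ji}$ is the $i$-th component of $\bv_j$.
\end{definition}

Define a reference price $\bP^\circ(t)$ by $D_i(t,P_i^\circ(t))=1$. By Assumption~\ref{ass:demand}, it is a bounded measurable function of $t$. Set
\[
\Delta_t(\bP)\coloneqq\sum_{i=1}^N\int_{P_i^\circ(t)}^{P_i}D_i(t,w)\,dw,\qquad
H_t(\bP,\nu)\coloneqq A_t(\bP,\nu)-\Delta_t(\bP).
\]
Since demand is strictly decreasing, $\Delta_t$ is strictly concave and its $i$-th term is at most $P_i-P_i^\circ(t)$. In particular,
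\begin{equation}\label{eq:Delta}
\Delta_t(\bP)\le|\bP|\coloneqq P_1+\dots+P_N .
\end{equation}
The \emph{surplus} of $\nu$ at date $t$ is
\[
S_t(\nu)\coloneqq\inf_{\bP\in\R^N_{>0}}H_t(\bP,\nu)\in[-\infty,\infty).
\]
It is concave in $\nu$, being an infimum of affine functions. By \eqref{eq:firm}, there is a constant $C_0$, independent of $t$ and $\nu$, such that
\begin{equation}\label{eq:upper}
S_t(\nu)\le H_t(\bP^\circ(t),\nu)=A_t(\bP^\circ(t),\nu)\le C_0 .
\end{equation}

\begin{lemma}\label{lem:static}
Suppose that Assumptions~\ref{ass:tech}, \ref{ass:demand} and~\ref{ass:growth} hold.
\begin{itemize}
\item[(i)] The function $H_t(\cdot,\nu)$ is strictly convex and continuously differentiable, with gradient $\bZ_t(\cdot,\nu)$. Thus the clearing prices are its minimizers, and there is at most one.
\item[(ii)] For each $\delta>0$ there are $a>0$ and an integrable function $g\colon[0,T]\to\R$ such that
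\begin{equation}\label{eq:coercive}
H_t(\bP,\nu)\ge a|\bP|^q-g(t)\qquad\text{for all $t$, all $\bP$ and all $\delta$-full $\nu$.}
\end{equation}
\item[(iii)] There is $\varepsilon>0$, independent of $t$ and $\nu$, such that all clearing prices lie in $[\varepsilon,\infty)^N$. Every full population has a clearing price at every date.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The aggregate net output $\bY(\bP)\coloneqq\sum_i\int\by_i\,d\nu^i$ is continuous, by Proposition~\ref{prop:firm} and bounded convergence. A plan that is optimal at one price vector is available at any other, so
\[
\bY(\bP)\cdot(\bP'-\bP)\le A_t(\bP',\nu)-A_t(\bP,\nu)\le\bY(\bP')\cdot(\bP'-\bP).
\]
Hence $A_t(\cdot,\nu)$ is convex with gradient $\bY$, which is Hotelling's lemma. Subtracting $\Delta_t$ gives (i).

(ii) Under condition (2), integrating the bound on $D_i$ gives $\Delta_t(\bP)\le C-a|\bP|^q$ for some constants $C$ and $a>0$. This suffices, because $A_t\ge0$.

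Under condition (1), we have $0<F_i(\overline\xi_i)\le c_i\overline L_i$, so we may rescale to $\overline L_i=1$. Choose $\eta>0$ with $\overline P_iF_i(\overline\xi_i)-\overline\bP\cdot\overline\bv_i\ge\eta|\overline\bP|$ for all $i$. Given $\bP$, let $k$ be a sector with the largest ratio $\rho=P_k/\overline P_k$. Then $\bP\le\rho\overline\bP$ componentwise, and therefore
\[
P_kF_k(\overline\xi_k)-\bP\cdot\overline\bv_k\ge\rho\eta|\overline\bP|\ge\eta|\bP| .
\]
Let $b\coloneqq1/\delta+P_E\max_i\overline E_i\in L^q$. By using the plans $L\overline\xi_k$, $L\ge0$, a firm of sector $k$ with $x\le1/\delta$ earns at least $W_k^*(\eta|\bP|-b(t))$. All other firms earn at least zero, so \eqref{eq:Delta} yields
\[
H_t(\bP,\nu)\ge\delta\,W_k^*\big(\eta|\bP|-b(t)\big)-|\bP| .
\]
There are $c,C>0$ with $W_i^*(y)\ge c\,y_+^q-C$ for all $i$ and $y$, and $(u-w)_+^q\ge2^{1-q}u^q-w^q$ for $u,w\ge0$. Since $q>1$, \eqref{eq:coercive} follows.

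(iii) By (i) and \eqref{eq:firm}, $\partial_{P_i}H_t(\bP,\nu)\le\Lambda(P_i)-D_i(t,P_i)$. By Assumption~\ref{ass:demand}, there is $\varepsilon>0$ such that this is negative for all $i$ and $t$ whenever $P_i\le\varepsilon$. This proves the first claim. If $\nu$ is full, then $H_t(\cdot,\nu)$ attains its minimum over $[\varepsilon,\infty)^N$, by \eqref{eq:coercive}. The sign of the derivative excludes the boundary, so the gradient vanishes at the minimizer.
\end{proof}

The next result is the main step of the paper. In it, $\nu^*$ may have empty sectors.

\begin{proposition}[Marginal surplus]\label{prop:marginal}
Suppose that Assumptions~\ref{ass:tech}, \ref{ass:demand} and~\ref{ass:growth} hold. Fix a date $t$, a population $\nu^*$ with $S_t(\nu^*)>-\infty$, and a full population $\nu$. As $s\downarrow0$, the quotients
\[
d_s\coloneqq\frac{S_t\big((1-s)\nu^*+s\nu\big)-S_t(\nu^*)}{s},\qquad 0<s\le1,
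\]
increase to a limit $d\le\infty$. If $d<\infty$, then $\nu^*$ has a clearing price $\bP^*$, and
\begin{equation}\label{eq:marginal}
d=H_t(\bP^*,\nu)-S_t(\nu^*)=A_t(\bP^*,\nu)-A_t(\bP^*,\nu^*).
\end{equation}
\end{proposition}

\begin{proof}
The quotients are monotone because $S_t$ is concave. The population $\nu_s\coloneqq(1-s)\nu^*+s\nu$ is full, so it has a clearing price $\bP^s\in[\varepsilon,\infty)^N$, and
\[
S_t(\nu_s)=(1-s)H_t(\bP^s,\nu^*)+sH_t(\bP^s,\nu)\ge(1-s)S_t(\nu^*)+sH_t(\bP^s,\nu).
\]
Hence $H_t(\bP^s,\nu)-S_t(\nu^*)\le d_s\le d$. If $d<\infty$, then \eqref{eq:coercive}, applied to $\nu$, shows that the prices $\bP^s$ are bounded. Along some sequence $s\to0$ they converge to a point $\bP^*\in[\varepsilon,\infty)^N$, and $H_t(\bP^*,\nu)-S_t(\nu^*)\le d$. Passing to the limit in
\[
(1-s)\bZ_t(\bP^s,\nu^*)+s\bZ_t(\bP^s,\nu)=0
\]
shows that $\bP^*$ is a clearing price for $\nu^*$, so $S_t(\nu^*)=H_t(\bP^*,\nu^*)$. Finally, $S_t(\nu_s)\le H_t(\bP^*,\nu_s)$ gives the reverse inequality $d_s\le H_t(\bP^*,\nu)-S_t(\nu^*)$.
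\end{proof}

\section{Mean-field game of defaults in the dynamic setting}\label{sec:dynamic}

In this section, the population evolves through labor cost shocks and defaults. We recall the linear programming form of the default problem and then prove the theorem.

\subsection{The default problem and its linear programming formulation}

The labor cost of a firm in sector $i$ takes values in a domain $\cO_i\subseteq\R_{>0}$ and follows
\begin{equation}\label{eq:SDE}
dX^i_t=\alpha_i(t,X^i_t)\,dt+\sigma_i(t,X^i_t)\,dB^i_t,\qquad X_0^i\sim m_0^i,
\end{equation}
where $B^i$ is a Brownian motion. Its generator is $\crL_i=\alpha_i\partial_x+\frac12\sigma_i^2\partial_{xx}$.

\begin{assumption}[Labor cost processes]\label{ass:SDE}
Fix $p'>p\ge1$. The functions $\alpha_i,\sigma_i$ on $[0,T]\times\overline\cO_i$ are measurable in $t$, are continuous in $x$, and satisfy $|\alpha_i|+\sigma_i^2\le M(1+x)$ for a constant $M$. The probability measure $m_0^i$ has a finite moment of order $p'$, and \eqref{eq:SDE} has a solution that remains in $\cO_i$ on $[0,T]$.
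\end{assumption}

A firm discounts at rate $r$, pays a coupon $\kappa_i$ while it is active, and pays $K_ie^{-\gamma_it}$ if it exits at date $t$. Its exit rule is described by the distribution $m_t$ of the surviving firms and the joint distribution $\mu$ of the exit date and state. We identify the flow $(m_t)$ with the measure $m=m_t(dx)\,dt$.

\begin{definition}[Admissible measures]
The set $\cR^i$ consists of the pairs of finite nonnegative measures $m=m_t(dx)\,dt$ and $\mu$ on $[0,T]\times\overline\cO_i$ that have finite moments of order $p$ and satisfy
\begin{equation}\label{eq:FP}
\int u\,d\mu=\int u(0,x)\,m_0^i(dx)+\int(\partial_tu+\crL_iu)\,dm
\qquad\text{for all }u\in C_b^{1,2}([0,T]\times\overline\cO_i).
\end{equation}
\end{definition}

We give $\cR\coloneqq\cR^1\times\dots\times\cR^N$ the usual topology of weak convergence. Its elements are written $z=(m^i,\mu^i)_{i\le N}$, with $\mm_t\coloneqq(m_t^1,\dots,m_t^N)$. We call $z$ \emph{full} if, for some $\delta>0$, every $\mm_t$ is $\delta$-full. The following lemma is proved in Appendix~\ref{app:R}.

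\begin{lemma}\label{lem:R}
Suppose that Assumption~\ref{ass:SDE} holds.
\begin{itemize}
\item[(i)] For every $z\in\cR$, after a change on a null set of dates, each $\mm_t$ is a population.
\item[(ii)] The set $\cR$ is convex and compact. The map $z\mapsto\int f\,dm^i$ is continuous on $\cR$ whenever $f(t,x)$ is measurable in $t$, continuous in $x$, and bounded in absolute value by a multiple of $1+x$.
\item[(iii)] The set $\cR$ contains a full element $\overline z$, in which no firm exits before $T$.
\end{itemize}
\end{lemma}

Given a measurable path $\bP\colon[0,T]\to\R^N_{>0}$, sector $i$ maximizes over $\cR^i$ the value
\[
\Gamma_i(\bP,m^i,\mu^i)\coloneqq\int e^{-rt}\big\{\overline\Pi_i(\bP(t),P_E(t),x)-\kappa_i\big\}\,dm^i-\int K_ie^{-(r+\gamma_i)t}\,d\mu^i\in(-\infty,\infty].
\]
The sum of these values has the form
\[
\Gamma(\bP,z)=\int_0^Te^{-rt}A_t(\bP(t),\mm_t)\,dt-\cC(z),
\]
where $\cC(z)$, the total of the coupon and exit costs, is finite, affine and continuous on $\cR$.

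\subsection{Existence of a Nash equilibrium and uniqueness of prices}

Let $\cP_q^+$ be the set of paths $\bP\colon[0,T]\to\R^N_{>0}$ that belong to $L^q$.

\begin{definition}[Linear programming MFG Nash equilibrium]\label{def:eq}
An equilibrium consists of a path $\bP^*\in\cP_q^+$, plans $\xi_i^*(t,x)$ and an element $z^*\in\cR$ such that, for each $i$:
\begin{itemize}
\item[(i)] for almost every $t$, the clearing condition \eqref{eq:clearing} holds for $\bP^*(t)$, these plans, and $\nu=\mm_t^*$;
\item[(ii)] for every $(t,x)$, the plan $\xi_i^*(t,x)$ maximizes $\Pi_i(\,\cdot\,;\bP^*(t),P_E(t),x)$;
\item[(iii)] the $i$-th component of $z^*$ maximizes $\Gamma_i(\bP^*,\cdot)$ over $\cR^i$, and the maximum is finite.
\end{itemize}
\end{definition}

By Proposition~\ref{prop:firm}, condition (ii) determines the plans, and (i) then says that $\bP^*(t)$ is the clearing price of $\mm_t^*$. Since $\cR$ is a product, (iii) says that $z^*$ maximizes $\Gamma(\bP^*,\cdot)$ with a finite value.

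\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{ass:tech}, \ref{ass:demand}, \ref{ass:growth} and~\ref{ass:SDE} hold. Then a linear programming MFG Nash equilibrium exists, and the components of its price path $\bP^*\in\cP_q^+$ are bounded away from zero. Any two equilibria have the same prices at almost every date.
\end{theorem}

\begin{proof}
We show that any maximizer over $\cR$ of the discounted surplus
\[
J(z)\coloneqq\int_0^Te^{-rt}S_t(\mm_t)\,dt-\cC(z)
\]
gives an equilibrium.

\step{1}{Existence of a maximizer}
Let $\bP^1,\bP^2,\dots$ be dense in $\R^N_{>0}$. Given $z$, let $\bQ^n(t)$ be the first of the points $\bP^\circ(t),\bP^1,\dots,\bP^n$ at which $H_t(\cdot,\mm_t)$ is smallest. By \eqref{eq:upper}, $C_0\ge H_t(\bQ^n(t),\mm_t)\downarrow S_t(\mm_t)$. Thus $S_t(\mm_t)$ is measurable in $t$ and, by monotone convergence,
\[
J(z)=\inf_{\bQ}\Big\{\Gamma(\bQ,z)-\int_0^Te^{-rt}\Delta_t(\bQ(t))\,dt\Big\},
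\]
where $\bQ$ ranges over the bounded measurable paths in $\R^N_{>0}$. By \eqref{eq:firm}, \eqref{eq:Delta} and Lemma~\ref{lem:R}(ii), each expression in braces is continuous in $z$ or identically $+\infty$. Hence $J$ is upper semi-continuous, and it has a maximizer $z^*$ on the compact set $\cR$. By \eqref{eq:coercive}, $J(z^*)\ge J(\overline z)>-\infty$, so $t\mapsto S_t(\mm_t^*)$ is integrable.

\step{2}{The first-order condition and the price path}
Let $z\in\cR$ be full; for instance, $z=\overline z$. For almost every $t$, define $d_s(t)$ and $d(t)$ by Proposition~\ref{prop:marginal}, with $\nu^*=\mm_t^*$ and $\nu=\mm_t$. The inequality $J((1-s)z^*+sz)\le J(z^*)$ reads
\[
\int_0^Te^{-rt}d_s(t)\,dt\le\cC(z)-\cC(z^*).
\]
The function $d_1$ is integrable, by \eqref{eq:upper} and \eqref{eq:coercive}. By monotone convergence, $d$ is integrable too, and
\begin{equation}\label{eq:FOC}
\int_0^Te^{-rt}d(t)\,dt\le\cC(z)-\cC(z^*).
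\end{equation}
In particular, $d(t)<\infty$ for almost every $t$, and at these dates $\mm_t^*$ has a clearing price $\bP^*(t)$. This price is unique, so it does not depend on $z$. On the remaining null set we replace $\mm_t^*$ by a full population, which changes no integral. Then $\bP^*(t)\in[\varepsilon,\infty)^N$ is defined for every $t$.

The path $\bP^*$ is measurable. Indeed, for a compact set $K\subset\R^N_{>0}$, we have $\bP^*(t)\in K$ if and only if $\inf_KH_t(\cdot,\mm_t^*)=S_t(\mm_t^*)$, and this infimum can be taken over a countable dense subset of $K$. By \eqref{eq:coercive} and \eqref{eq:marginal},
\[
a|\bP^*(t)|^q\le g(t)+S_t(\mm_t^*)+d(t)\qquad\text{for almost every }t,
\]
so $\bP^*\in\cP_q^+$.

\step{3}{Optimality of the defaults}
By \eqref{eq:Delta} and \eqref{eq:upper},
\[
0\le A_t(\bP^*(t),\mm_t^*)=S_t(\mm_t^*)+\Delta_t(\bP^*(t))\le C_0+|\bP^*(t)|,
\]
so $\Gamma(\bP^*,z^*)$ is finite. Inserting \eqref{eq:marginal} into \eqref{eq:FOC} gives $\Gamma(\bP^*,z)\le\Gamma(\bP^*,z^*)$ for every full $z$. For an arbitrary $z\in\cR$ and $0<\theta<1$, the element $(1-\theta)z+\theta\overline z$ is full, so
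\[
(1-\theta)\Gamma(\bP^*,z)+\theta\,\Gamma(\bP^*,\overline z)\le\Gamma(\bP^*,z^*).
\]
Letting $\theta\to0$ shows that $(\bP^*,z^*)$, with the optimal plans, is an equilibrium.

\step{4}{Uniqueness of prices}
Let $(\bP,z)$ and $(\bP',z')$ be equilibria. For almost every $t$, Lemma~\ref{lem:static}(i) shows that $\bP(t)$ is the only minimizer of $H_t(\cdot,\mm_t)$ and that $\bP'(t)$ is the only minimizer of $H_t(\cdot,\mm'_t)$. We compare each with the other and add. The terms $\Delta_t$ cancel, leaving
\[
A_t(\bP(t),\mm_t)+A_t(\bP'(t),\mm'_t)\le A_t(\bP'(t),\mm_t)+A_t(\bP(t),\mm'_t),
\]
with strict inequality where $\bP(t)\ne\bP'(t)$. On the other hand, optimality of the defaults gives
\[
\Gamma(\bP',z)+\Gamma(\bP,z')\le\Gamma(\bP',z')+\Gamma(\bP,z)<\infty .
\]
Here the terms $\cC$ cancel, and what remains is the opposite inequality between the discounted integrals. Therefore $\bP=\bP'$ almost everywhere.
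\end{proof}

\begin{remark}[Comparison with the original statement]
Theorem~\ref{th:main} contains Theorem~4.13 of \citet{GPST}, read with the conventions that its formulation and proof require. These are strict concavity in the sense of Remark~\ref{rem:strict}; the condition $P_E\in L^q$, used in Step~2 of their proof; and continuity in $x$ of the coefficients and test functions on the closure $\overline\cO_i$, over which their constraint is integrated.

Their hypotheses on production, labor costs and demand then give Assumptions~\ref{ass:tech} and~\ref{ass:demand}, and their conditions (1) and (2) imply the corresponding conditions of Assumption~\ref{ass:growth}. They assume the same moment condition on $m_0^i$ and a well-posed equation \eqref{eq:SDE} with $|\alpha_i|\le M$ and $\sigma_i^2\le M(1+x^\beta)$, $\beta\in[0,1]$. This implies Assumption~\ref{ass:SDE}, which also admits the unbounded drift of the CIR process.

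The class of equilibria is the same as well. They allow zero prices in the definition, but a zero price cannot clear a market, since output is then zero and demand is infinite. Under their bound $W_i^*(y)=O(y^q)$, the finiteness required in Definition~\ref{def:eq}(iii) is automatic, because $0\le\overline\Pi_i\le W_i^*(c_iP_i)$. Our proof uses neither this bound nor differentiability of $W_i$.
\end{remark}

\begin{example}[Integrability of the carbon price]\label{ex:carbon}
Take $N=1$, $q=2$, $W(L)=L^2/2$, $D(t,P)=1/P$ and
\[
F(v,E,L)=\frac{vL}{v+L}+\frac{EL}{E+L},\qquad\text{with }0/0\coloneqq0 .
\]
The function $F(\cdot,\cdot,1)$ is strictly concave, and the plan $(0,1,1)$ satisfies the viability inequality in Assumption~\ref{ass:growth}(1). Since demand is positive, market clearing requires an optimal plan with $F-v>0$. As $F-v\le E$, this plan has $E>0$ and $0\le\Pi\le(P-P_E)E$. Thus every equilibrium satisfies $P\ge P_E$ almost everywhere, and there is none with prices in $L^2$ unless $P_E\in L^2$.
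\end{example}

\section{Conclusions}\label{sec:conclusion}

Under the assumptions of Theorem~\ref{th:main}, an equilibrium of the mean-field game of defaults is obtained by maximizing one concave functional over a compact set. The first-order condition \eqref{eq:FOC} does the rest. The marginal surplus is finite, which gives a clearing price; it is integrable, which puts the price in $L^q$; and its integral is bounded by the marginal cost, which makes the defaults optimal. The dynamics of labor costs enter only through Lemma~\ref{lem:R}, so the proof applies to any other state process for which that lemma holds.

\appendix

\section{Proof of Proposition~\ref{prop:firm}}\label{app:firm}

The function $W_i$ is continuous, because it is increasing and convex. If $\xi^n\to\xi$ and $0<\theta<1$, then eventually $\xi^n\ge\theta\xi$, so $F_i(\xi^n)\ge\theta F_i(\xi)$. Thus $F_i$ is lower semi-continuous, and hence continuous.

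The zero plan earns zero, so only plans with $\Pi_i\ge0$ need be considered. They satisfy
\[
\Pi_i+\bP\cdot\bv+P_EE+W_i(L)\le P_iF_i(\xi)\le c_iP_iL .
\]
This gives \eqref{eq:firm} with $\Lambda(P)\coloneqq\max_j\sup\{c_jL:W_j(L)\le c_jPL\}$, which is finite because each $W_j$ is superlinear. It also confines these plans to a fixed compact set when $(\bP,P_E)$ ranges over a compact subset of $\R^{N+1}_{>0}$. Hence an optimal plan exists.

A plan with $L=0$ produces nothing, so it can be optimal only if it is zero. For $L>0$, homogeneity gives $\Pi_i=L\,(\pi_i(\bv/L,E/L)-x)-W_i(L)$. An optimal $L$ therefore maximizes the strictly concave function $L\mapsto L(\sup\pi_i-x)-W_i(L)$ on $\R_{\ge0}$, and if $L>0$, then $(\bv/L,E/L)$ maximizes $\pi_i$. By Assumption~\ref{ass:tech}(c), the optimal plan is unique.

Finally, the maximizer of a jointly continuous function over a fixed compact set depends continuously on the parameters when it is unique. So $\xi_i$, $\overline\Pi_i$ and $\by_i$ are continuous. \qed

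\section{Proof of Lemma~\ref{lem:R}}\label{app:R}

We fix a sector and omit its index.

\step{1}{Two bounds}
For a continuous function $\psi\ge0$, the choice $u(t)=\int_t^T\psi(s)\,ds$ in \eqref{eq:FP} gives
\begin{equation}\label{eq:mass}
\int\psi(t)\,dm\le\int_0^T\psi(t)\,dt .
\end{equation}
Hence $m_t$ has mass at most one for almost every $t$, which proves (i).

Let $\phi(x)\coloneqq(1+x)^{p'}$. By Assumption~\ref{ass:SDE}, $\crL\phi\le\lambda\phi$ for some $\lambda>0$. For $k\ge1$, the function $h_k(y)\coloneqq ky/(k+y)$ is increasing and concave and vanishes at zero, so
\[
\crL\big(h_k(\phi)\big)\le h_k'(\phi)\,\crL\phi\le\lambda\phi\,h_k'(\phi)\le\lambda h_k(\phi).
\]
Thus $u=e^{-(\lambda+1)t}h_k(\phi)$, which belongs to $C_b^{1,2}$, satisfies $\partial_tu+\crL u\le-u$. By \eqref{eq:FP}, $\int u\,d(m+\mu)\le\int\phi\,dm_0$. Letting $k\to\infty$, we obtain
\begin{equation}\label{eq:moment}
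\int\phi\,d(m+\mu)\le C_1\coloneqq e^{(\lambda+1)T}\int\phi\,dm_0 .
\end{equation}

\step{2}{Compactness and continuity}
Let $\cK$ be the set of all pairs of nonnegative measures on $[0,T]\times\overline\cO$ that satisfy \eqref{eq:mass} and \eqref{eq:moment}. It is closed, bounded and tight, hence compact by Prokhorov's theorem. Its elements have finite moments of order $p$, and by \eqref{eq:mass} their first components disintegrate as $m_t(dx)\,dt$.

Let $f$ be as in (ii), with $|f|\le C(1+x)$. If $f$ is jointly continuous, then $\int f\,dm$ is continuous on $\cK$, because \eqref{eq:moment} with $p'>1$ makes $f$ uniformly integrable. In general we use the Scorza-Dragoni theorem \citep[Ch.~VIII]{EkelandTemam}: if $f$ is measurable in $t$ and continuous in $x$, then for each $\eta>0$ there is a compact set $I\subseteq[0,T]$, with complement of measure at most $\eta$, such that $f$ is continuous on $I\times\overline\cO$. Tietze's theorem, applied to $f/(1+x)$, extends this restriction to a continuous function $f_\eta$ on $[0,T]\times\overline\cO$ with $|f_\eta|\le C(1+x)$. By H\"older's inequality, \eqref{eq:mass} and \eqref{eq:moment},
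\[
\int|f-f_\eta|\,dm\le2C\,C_1^{1/p'}\eta^{1-1/p'}\qquad\text{on }\cK .
\]
So $\int f\,dm$ is a uniform limit of continuous functions on $\cK$, and is itself continuous. Taking $f=\partial_tu+\crL u$ shows that the affine constraints \eqref{eq:FP} define a closed convex subset of $\cK$. This proves (ii).

\step{3}{A full element}
Let $X$ solve \eqref{eq:SDE}, let $\overline m_t$ be the law of $X_t$, and let $\overline\mu$ be the law of $(T,X_T)$. By It\^o's formula, $e^{-\lambda t}\phi(X_t)$ is a nonnegative local supermartingale, so $\sup_t\mathbb E[\phi(X_t)]\le C_1$. This gives the moment conditions. It also shows that $\int_0^\cdot(\sigma\,\partial_xu)(t,X_t)\,dB_t$ is a martingale for $u\in C_b^{1,2}$, so It\^o's formula yields \eqref{eq:FP} for $(\overline m,\overline\mu)$. Since $X$ has continuous paths,
\[
\inf_t\overline m_t([0,1/\delta])\ge\mathbb P\Big(\sup_{t\le T}X_t\le1/\delta\Big)\ge\delta
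\]
for all sufficiently small $\delta>0$. This proves (iii). \qed

\end{document}
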